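# Well-Conditioned Spherical $t$-Designs at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary point of the Sloan–Womersley energy is certified to be a spherical $t$-design when its basis matrix has full row rank, which on $\mathbb S^2$ requires at least $(t+1)^2$ points. We prove that, for each $\varepsilon>0$, at most $(1+\varepsilon)(t+1)^2$ points suffice for a $t$-design whose basis matrix has condition number bounded independently of $t$. For every $t$, exactly $(t+1)^2$ points suffice for a nonsingular basis matrix. Both results combine recent constructions of designs with a new structure theorem, valid on every $\mathbb S^d$ with $d\ge2$: once the number of points reaches the dimension of the polynomial space, the complex variety of designs is irreducible and its generic member has full rank. Irreducibility is proved by counting points over finite fields.

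**Keywords:** spherical design, fundamental system, condition number, exponential sum

## 1 Introduction

Our subject is the solution set of the optimization problem
$$\min_{\mathcal X=(x_1,\dots,x_N)\in(\mathbb S^d)^N} A_{N,t}(\mathcal X)=\sum_{j=1}^{D_t-1}\Big(\frac1N\sum_{i=1}^N Y_j(x_i)\Big)^2,\qquad d\ge2. \tag{1}$$
Here $\mathbb P_t$ is the space of polynomials of degree at most $t$ on $\mathbb S^d$, $D_t=\dim\mathbb P_t$, and $Y_0=1,Y_1,\dots,Y_{D_t-1}$ is a basis orthonormal for the normalized surface measure $\sigma$. The zeros of $A_{N,t}$ are the spherical $t$-designs of Delsarte, Goethals and Seidel [10]. The formulation (1) is due to Sloan and Womersley [20].

The *basis matrix* is $\mathbf Y_t(\mathcal X)=(Y_j(x_i))\in\mathbb R^{D_t\times N}$. If it is square and nonsingular, $\mathcal X$ is a *fundamental system* for $\mathbb P_t$. Its condition number is at most $\kappa$ if
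$$\kappa^{-1}\int f^2\,d\sigma\le\frac1N\sum_{i=1}^N f(x_i)^2\le\kappa\int f^2\,d\sigma\qquad(f\in\mathbb P_t). \tag{2}$$
This matrix decides whether the nodes of a design can also be used for stable interpolation or least squares. It also supplies an optimality test for (1), going back to An and Xiao [2]: a stationary point at which it has rank $D_t$ is a design. X. Xu and An [21] applied this test to the output of a trust region method on $\mathbb S^2$, where $D_t=(t+1)^2$. It succeeded in every reported degree up to $127$. This raises two questions. Can the test succeed in every degree? How many points does a well-conditioned design need?

Chen and Womersley [8] conjectured that designs with $(t+1)^2$ points exist near fundamental systems of maximal determinant. Chen, Frommer and Lang [7] verified that designs which are fundamental systems exist for $t\le100$, and suggested that they exist for all $t$. An et al. [1] computed well-conditioned designs by maximizing a determinant. Bondarenko, Radchenko and Viazovska [5] proved that designs exist for $N\ge C_dt^d$. On $\mathbb S^2$, Z. Xu and Z. Xu [23] recently reached $N\ge(4/(\pi\sqrt3)+o(1))t^2$, and Guo, Li and Wang [13] obtained $N=(t+1)^2$ for every $t$. These last three theorems make no assertion about the rank of $\mathbf Y_t$.

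Without the design constraint, $(1+\varepsilon)t^2$ points suffice for (2), as Marzo and Ortega-Cerdà [19] showed. With the constraint, the usual device is a $2t$-design, for which $\kappa=1$. Through the main theorem of [23] this costs about $2.94t^2$ points, and by Yudin's bound [24] it always costs more than $1.08t^2$ for large $t$. The obstacle to a direct argument is that no node of a design can be moved alone.

We avoid this obstacle by passing to complex points, and prove the following.

1. For each $\varepsilon>0$ there is $\kappa$ such that, for all large $t$ and every $N\ge(1+\varepsilon)t^2$, some $N$-point $t$-design on $\mathbb S^2$ satisfies (2) (Theorem 4.2). The leading constant $1$ is optimal.
2. For every $t\ge1$, some $t$-design on $\mathbb S^2$ with $(t+1)^2$ points is a fundamental system (Theorem 4.1).
3. For all $d\ge2$, $t\ge1$ and $N\ge D_t$, the complex design variety is irreducible, and any $D_t$ nodes of its generic member form a fundamental system (Theorems 2.1 and 3.1).

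The first result uses the initial nodes of [23], and the second uses the computer-assisted results of [7, 13]. The closest precedent for the third is due to Cahill, Mixon and Strawn [6], who proved irreducibility of varieties of unit norm tight frames and deduced that generic frames have full spark. Their method is specific to quadratic moments. The principle that summing many copies of a morphism improves its fibres appears in Glazer and Hendel [11].

Section 2 proves irreducibility, and Section 3 determines the generic rank. Section 4 returns to real points and constructs the designs. Section 5 records what remains open.

## 2 Irreducibility of the design variety

In Sections 2 and 3, polynomials have complex coefficients. We write $e(x)=e^{2\pi ix}$. We treat two settings together; the second will be the local model for the first.

- **(S)** $Z=\{x\in\mathbb C^{d+1}:x_0^2+\dots+x_d^2=1\}$ with $d\ge2$, and $N\ge D_t$ with $t\ge1$. The functions $\varphi_1,\dots,\varphi_M$, $M=D_t-1$, are a basis with integer coefficients of the harmonics of degrees $1,\dots,t$.
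- **(T)** $Z=(\mathbb C^*)^2$, $d=2$ and $N=2K^2$. The functions $\varphi_1,\dots,\varphi_M$ are the monomials with nonzero exponent in $K\mathcal E\cap\mathbb Z^2$. Here $\mathcal E$ is a solid ellipse centred at $0$ with area $|\mathcal E|<2$, and the integer $K$ is sufficiently large in terms of $\mathcal E$.

In both settings $N>M$. The *design variety* is
$$V=\Big\{\mathcal X\in Z^N:\ \sum_{i=1}^N\varphi_j(x_i)=0,\quad 1\le j\le M\Big\}.$$
In (S), its real points are the $t$-designs. Put $P_a=\sum_j a_j\varphi_j$. Over any field, call $a\ne0$ *exceptional* if infinitely many level sets $\{P_a=c\}\subset Z$, taken over the algebraic closure, are empty or reducible.

**Lemma 2.1.** *The exceptional vectors in $\mathbb C^M$ lie in an algebraic set of dimension $b<N/2$.*

*Proof.* Let $P=P_a$ be exceptional. The integral closure of $\mathbb C[P]$ in $\mathbb C(Z)$ is the coordinate ring of a smooth affine curve $\mathcal C$. It lies in $\mathbb C[Z]$ because $Z$ is normal. Hence $P=h\circ u$, with $u:Z\to\mathcal C$ dominant and $h:\mathcal C\to\mathbb C$ finite. Since $\mathbb C(\mathcal C)$ is algebraically closed in $\mathbb C(Z)$, all but finitely many fibres of $u$ are irreducible [12, 4.5.9 and 9.7.7]. Thus $k=\deg h\ge2$.

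In (S), the lines of $Z$ through any point span the tangent space, so $u$ is nonconstant on some line. Therefore $\mathcal C$ is rational with one point at infinity. That is, $\mathcal C\cong\mathbb C$ and $h$ is a polynomial. Degrees add in $\mathbb C[Z]$, because the associated graded ring $\mathbb C[x]/(\sum x_j^2)$ is a domain. So $r=\deg u\ge1$ satisfies $kr\le t$.

Up to affine changes, $u$ has $D_r-2$ parameters. The polynomial $h$ has $k$, since its constant term is determined by the others. The dimensions $H_m$ of the harmonics of degree $m$ satisfy $H_{m+1}\ge H_m+2$. Consequently
$$D_{2r}-D_r\ge\sum_{m=1}^r(H_m+2)>D_r,\qquad N\ge D_{kr}\ge D_{2r}+2(k-2)>2(D_r-2+k).$$

In (T), $u$ is nonconstant on a copy of $\mathbb C^*$, so $\mathcal C$ is $\mathbb C$ or $\mathbb C^*$. In the second case $u$ is a unit, hence a multiple of a monomial. The exponents of $P$ then lie on a line through $0$, which leaves $O(K)$ parameters. In the first case, comparing leading exponents in generic directions shows that the exponents of $u$ lie in $(K/k)\mathcal E$, and in particular $k=O(K)$. Hence $b\le|\mathcal E|K^2/4+O(K)<N/2$. ∎

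In the next two lemmas, constants are independent of the prime $p$ and of $a$.

**Lemma 2.2.** *For large $p$, the function $P_a$ is nonconstant for every nonzero $a\in\mathbb F_p^M$, and only $O(p^b)$ of these vectors are exceptional. For each of the others, all but $O(1)$ level sets are geometrically irreducible.*

*Proof.* Linear independence of $1,\varphi_1,\dots,\varphi_M$ persists modulo large primes, which gives the first assertion.

The pairs $(a,c)$ with geometrically irreducible level set form a constructible set over $\mathbb Z$ [12, 9.7.7]. It is thus a Boolean combination of finitely many conditions $g(a,c)=0$ with $g\in\mathbb Z[a,c]$. Fix $a$, and discard the $O(1)$ roots of those $g(a,\cdot)$ that do not vanish identically. For the remaining $c$, membership depends only on which $g(a,\cdot)$ vanish identically.

This proves the last assertion and shows that the exceptional set is constructible over $\mathbb Z$. By Lemma 2.1 its dimension is at most $b$ in characteristic zero, hence also modulo large $p$. It therefore has $O(p^b)$ points. ∎

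**Lemma 2.3.** *Let $S(a)=\sum_{x\in Z(\mathbb F_p)}e(P_a(x)/p)$. For large $p$ and $a\neq0$ we have $S(a)=O(p^{d-1/2})$. If $a$ is not exceptional, then $S(a)=O(p^{d-1})$.*

*Proof.* We use Hooley's moment argument [14]. For $q=p^r$ and $\lambda\in\mathbb F_q$, put
$$S_r(\lambda)=\sum_{x\in Z(\mathbb F_q)}e\big(\operatorname{Tr}(\lambda P_a(x))/p\big).$$
Let $n(c)$ be the number of $\mathbb F_q$-points of $\{P_a=c\}$. The Lang–Weil estimates [16] give $n(c)=O(q^{d-1})$ always, and $n(c)=q^{d-1}+O(q^{d-3/2})$ for geometrically irreducible level sets. By Parseval's identity and Lemma 2.2,
$$\sum_{\lambda\ne0}|S_r(\lambda)|^2\le q\sum_{c\in\mathbb F_q}\big(n(c)-q^{d-1}\big)^2\le Cq^{w_0}, \tag{3}$$
with $w_0=2d$ in general and $w_0=2d-1$ for nonexceptional $a$.

By the trace formula and Deligne's theorem [9, 3.3.4], $S_r(1)=\sum_j m_j\omega_j^r$ for all $r$. Here the $m_j$ are nonzero integers, the $\omega_j$ are distinct algebraic numbers, and all conjugates of $\omega_j$ have modulus $p^{w_j/2}$ with $w_j\in\mathbb Z$. Moreover $\sum|m_j|$ is bounded in terms of the degrees and the numbers of variables and equations [4, 15]. We may assume the sum is nonempty. Put $w=\max w_j$.

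For $\lambda\in\mathbb F_p^*$, take an automorphism of $\overline{\mathbb Q}$ sending $e(1/p)$ to $e(\lambda/p)$. It carries $S_r(1)$ to $S_r(\lambda)$ for every $r$. Hence the Cesàro means in $r$ of $p^{-rw}|S_r(\lambda)|^2$ tend to $\sum_{w_j=w}m_j^2\ge1$. If $w\ge w_0$, summing over these $\lambda$ and using (3) gives $p-1\le C$. So $w\le w_0-1$ for large $p$, and $S(a)=S_1(1)=O(p^{(w_0-1)/2})$. ∎

**Theorem 2.1.** *In both settings, $V$ is irreducible of dimension $dN-M$.*

*Proof.* By orthogonality of characters and Lemmas 2.2 and 2.3,
$$|V(\mathbb F_p)|=p^{-M}\sum_{a\in\mathbb F_p^M}S(a)^N=p^{dN-M}\Big(1+o(1)+O(p^{M-N})+O(p^{b-N/2})\Big).$$
The main term comes from $a=0$. Since $N>M$ and $b<N/2$, the bracket tends to $1$.

Choose a number field over which every irreducible component of $V$ is defined, and let $p\to\infty$ through the primes that split completely in it. The components reduce to distinct geometrically irreducible $\mathbb F_p$-varieties of the same dimensions. By [16], the largest dimension is $dN-M$, and exactly one component attains it. As $V$ is cut out of $Z^N$ by $M$ equations, no component has smaller dimension. ∎

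**Remark 1.** In (S), the inequality $N>M$ needed for the count is precisely the inequality $N\ge D_t$ needed for interpolation.

## 3 Rank analysis

We say that $\mathcal X\in Z^N$ has *full rank* if no nonzero element of $\operatorname{span}\{1,\varphi_1,\dots,\varphi_M\}$ vanishes on it. By Theorem 2.1, one point of $V$ with full rank determines the generic behaviour. We build one on parallel slices. Slicing is a classical source of fundamental systems (see [22]); over $\mathbb C$ it also lets us prescribe the moments.

**Lemma 3.1.**

(a) *Given $n_0,\dots,n_k>0$, the sums $\sum_l n_lc_l^j$, $1\le j\le k$, take any prescribed values at some distinct nonzero $c_0,\dots,c_k\in\mathbb C$.*

(b) *If $n\ge2r+2$, the sums $\sum_l c_l^j$, $0<|j|\le r$, take any prescribed values at some distinct nonzero $c_1,\dots,c_n\in\mathbb C$.*

*Proof.* (a) The forms $\sum_l n_lc_l^j$, $1\le j\le k+1$, have no common zero except $0$, as one sees by merging equal entries and using a Vandermonde matrix. They therefore define a finite surjective map of $\mathbb C^{k+1}$ to itself. Varying the last value gives infinitely many solutions of our $k$ equations.

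A solution with a zero or repeated entry has $r\le k$ distinct nonzero entries. For each pattern of coincidences, the first $r$ equations have nonsingular Jacobian in these entries. So there are only finitely many such solutions.

(b) Consider $y^n+a_1y^{n-1}+\dots+a_{n-1}y+1$. By Newton's identities, prescribing the sums for its roots amounts to prescribing $a_1,\dots,a_r$ and $a_{n-r},\dots,a_{n-1}$. The coefficient $a_{r+1}$ remains free. As it varies, the roots are the level sets of a nonconstant rational function, so they are generically simple. ∎

**Lemma 3.2.** *In (S), $V$ contains a point of full rank.*

*Proof.* After a linear change of coordinates, $Z$ is given by $uv+y_1^2+\dots+y_{d-2}^2+z^2=1$. Let $Z'$ arise from $Z$ by giving nonzero values to an initial segment, possibly empty, of the list $u,y_1,\dots,y_{d-2}$. The space $\mathbb P_k(Z')$ has as a basis the monomials in the remaining variables of degree at most $k$ and of degree at most one in $z$. We prove the following claim by induction on $\dim Z'$.

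*Every linear functional $\Lambda$ on $\mathbb P_k(Z')$ with $\Lambda(1)=\dim\mathbb P_k(Z')$ is summation over a fundamental system.*

If the whole list is fixed, then $Z'$ is a parabola and $\mathbb P_k(Z')=\mathbb C[z]_{\le2k}$. Lemma 3.1(a) with unit weights gives the claim.

Otherwise let $w$ be the next variable of the list, and let $Z'_c$ be the slice $w=c$. Let $W_m$ be spanned by the basis monomials of degree $m$ not involving $w$. Then
$$\mathbb P_k(Z')=\bigoplus_{m=0}^k\mathbb C[w]_{\le k-m}\,W_m,\qquad \mathbb P_l(Z'_c)=W_0\oplus\dots\oplus W_l. \tag{4}$$
The numbers $n_l=\dim\mathbb P_l(Z'_c)$, $0\le l\le k$, add up to $\Lambda(1)$. Lemma 3.1(a) gives distinct nonzero $c_l$ with $\sum_l n_lc_l^j=\Lambda(w^j)$ for $0\le j\le k$.

We now choose fundamental systems $X_l$ for $\mathbb P_l(Z'_{c_l})$, starting with an arbitrary point $X_0$. At step $m\ge1$, the sets $X_0,\dots,X_{m-1}$ are known. For each basis monomial $\phi$ of $W_m$, the equations
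$$\sum_{l=0}^k c_l^j\sum_{x\in X_l}\phi(x)=\Lambda(w^j\phi),\qquad0\le j\le k-m,$$
form a Vandermonde system for the inner sums with $l\ge m$. Prescribe these sums accordingly. The sums over $X_m$ are now prescribed on all of $W_0\oplus\dots\oplus W_m$, and the induction hypothesis supplies $X_m$. After step $k$, summation over $\bigcup X_l$ equals $\Lambda$.

Suppose $f\ne0$ in $\mathbb P_k(Z')$ vanishes on $\bigcup X_l$, and let $m$ index its last nonzero component in (4). For $l\ge m$, the restriction of $f$ to $Z'_{c_l}$ lies in $\mathbb P_l(Z'_{c_l})$ and vanishes on $X_l$, so it is zero. The coefficients of the $m$-th component are then polynomials in $w$ of degree at most $k-m$ with $k-m+1$ roots. This contradiction proves the claim.

Finally, place $N-D_t$ points arbitrarily. Apply the claim on $Z$ to the functional $N\int\cdot\,d\sigma$ minus summation over those points. ∎

**Lemma 3.3.** *In (T), $V$ contains a point of full rank.*

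*Proof.* Write the monomials as $x^jy^m$. Let $\ell_m$ be one plus the integer part of the length of the chord of $K\mathcal E$ at height $m$, or $0$ if there is no chord. For given $m$, the exponents $j$ are at most $\ell_m$ consecutive integers. The sequence $\ell_m$ is even and nonincreasing in $|m|$.

For $1\le k\le\ell_0$ put $r_k=\max\{m:\ell_m\ge k\}$. Fix distinct nonzero $c_k$, and allot $2r_k+2$ points to the slice $x=c_k$. This uses $|\mathcal E|K^2+O(K)$ points, so a positive proportion of the $2K^2$ points remains. Put the remaining points on $y=1$. By Lemma 3.1(b), we can choose them so that all equations with $m=0$ hold.

Fill the slices with $r_k=0$ with arbitrary distinct points. At step $m\ge1$, the unfilled slices are those with $k\le\ell_m$. The equations for $\pm m$ are Vandermonde systems of full row rank for the sums of $y^{\pm m}$ over these slices. Prescribe a solution, and fill the slices with $r_k=m$ by Lemma 3.1(b). This produces a point of $V$.

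Suppose $f=\sum_m f_m(x)y^m\ne0$ vanishes on it, and let $m\ge0$ be maximal with $(f_m,f_{-m})\ne0$. On each slice with $k\le\ell_m$, $f$ has at least $2m+2$ zeros and so vanishes identically. Thus $f_m$ and $f_{-m}$ have $\ell_m$ distinct nonzero roots and both vanish, a contradiction. ∎

In (S), say that $\mathcal X$ is in *general position* if, for each $k\le t$, any $D_k$ of its points form a fundamental system for $\mathbb P_k$.

**Theorem 3.1.** *In both settings there is an algebraic set $V_0\subset V$ of dimension less than $dN-M$ such that every point of $V\setminus V_0$ has full rank. In (S), $V_0$ can be chosen so that every point of $V\setminus V_0$ is in general position.*

*Proof.* By Lemmas 3.2 and 3.3, some maximal minor of the evaluation matrix does not vanish identically on $V$. By Theorem 2.1, its zero set in $V$ has smaller dimension.

In (S), a configuration of full rank contains a fundamental system for each $\mathbb P_k$ with $k\le t$. Since $V$ is invariant under permutations of the points, none of the finitely many determinants defining general position vanishes identically on $V$. Take $V_0$ to be the union of their zero sets. ∎

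**Remark 2.** Near a real design at which the design equations have surjective differential, the real designs form a manifold of dimension $dN-M$. The real points of $V_0$ have smaller dimension. Hence almost every design on this manifold passes the rank test of [21].

## 4 Finding well-conditioned spherical $t$-designs

Spherical polynomials are real from now on.

### 4.1 Fundamental designs of every degree

The first assertion below is the criterion of [5]. The second shows that the criterion always delivers more.

**Lemma 4.1.** *Let $B$ be the closed unit ball of a norm on the mean-zero polynomials in $\mathbb P_t$. Let $\mathcal X:B\to(\mathbb S^d)^N$ be continuous, with*
$$\sum_{i=1}^N P(x_i(P))>0\qquad(P\in\partial B). \tag{5}$$
*Then some $\mathcal X(P)$ is a $t$-design. If $N\ge D_t$, there is also an $N$-point $t$-design in general position.*

*Proof.* Let the mean-zero polynomial $F(P)$ represent the functional $Q\mapsto\sum_iQ(x_i(P))$ in $L^2(\sigma)$. If $F$ had no zero, $P\mapsto-F(P)/\|F(P)\|$ would have a fixed point by Brouwer's theorem, contradicting (5).

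Condition (5) survives small uniform perturbations, so for the second assertion we may assume that $\mathcal X$ is smooth near $B$. Let $\mathcal G=SO(d+1)^N$. The map $(g,P)\mapsto g\mathcal X(P)$ is a submersion. By Theorem 3.1, the real points of $V_0$ form a finite union of manifolds of codimension greater than $M=\dim B$. Their preimage has dimension less than $\dim\mathcal G$, so it projects to a null set in $\mathcal G$. Choose $g$ outside this set and close to the identity, and apply the first assertion to $g\mathcal X$. ∎

**Theorem 4.1.** *For every $t\ge1$, there is a spherical $t$-design on $\mathbb S^2$ with $(t+1)^2$ points that is a fundamental system for $\mathbb P_t$.*

*Proof.* For $t\le100$ this is the result of [7]. For $t\ge101$ and $N=(t+1)^2$, a continuous map satisfying (5) on the unit ball of the Dirichlet norm is constructed in [13, Proposition 2.2 and inequality (2.2)]. Apply Lemma 4.1. ∎

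**Remark 3.** The map constructed in [5] also satisfies (5). Thus designs in general position exist on every $\mathbb S^d$, $d\ge2$, for all $N\ge\max\{C_dt^d,D_t\}$.

### 4.2 Periodic patterns

To obtain constants independent of $t$, we apply Theorem 3.1 on a torus of fixed size and repeat the resulting pattern across the sphere. The *spectrum* of a function on $\mathbb R^2$ is the support of its Fourier transform, with characters $e(\xi\cdot y)$. For
$$\theta\in[\pi/2,2\pi/3],\qquad 12s\in\{(1,3),(-1,2),(3,2)\}, \tag{6}$$
put
$$\Gamma_s=\mathbb Z^2+\{0,s\},\qquad\mathcal E_\theta=\Big\{\xi:\ \xi_1^2+\xi_2^2-2\xi_1\xi_2\cos\theta\le\tfrac2\pi\sin\theta\Big\}.$$
The ellipse $\mathcal E_\theta$ has area $2$ and lies in $(-1,1)^2$. Let $\Gamma_s^K=\{0,\dots,K-1\}^2+\{0,s\}$.

**Lemma 4.2.** *A trigonometric polynomial with spectrum in $\mathcal E_\theta$ whose gradient vanishes on $\Gamma_s$ is constant.*

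*Proof.* We may treat each class of frequencies modulo $\mathbb Z^2$ separately. So suppose the frequencies $\omega$ are among $\xi,\xi+e_1,\xi+e_2,\xi+e_1+e_2$, with $\xi\in[-1,0)^2$. The coefficients, which we assume are not all zero, satisfy
$$\sum c_\omega\,\omega=0,\qquad\sum c_\omega z_\omega\,\omega=0, \tag{7}$$
where the $z_\omega$ are the four distinct numbers $1,e(s_1),e(s_2),e(s_1+s_2)$.

Any three of the four frequencies satisfy only one linear relation up to scale. If some $c_\omega$ vanishes, then $(c_\omega z_\omega)$ is therefore proportional to $(c_\omega)$. Only one coefficient is then nonzero, and its frequency is $0$.

Otherwise $\xi$ and $\xi+e_1+e_2$ both lie in $\mathcal E_\theta$. Each has coordinates of one sign and $\cos\theta\le0$, so these coordinates have modulus at most $\sqrt{2/\pi}<0.8$. Hence $\alpha_j=|\xi_j|(1-|\xi_j|)\in[0.16,0.25]$. Laplace expansion shows that the determinant of (7) has modulus
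$$4\,\big|\alpha_1\sin^2\pi s_1-\alpha_2\sin^2\pi s_2\big|.$$
For the offsets in (6), one squared sine is at least twice the other. So the determinant is nonzero, a contradiction. ∎

**Lemma 4.3.** *Given $\theta,s$ as in (6), $0<\beta'<1$ and $r_0>0$, there are $K$, $A_0$ and $K\mathbb Z^2$-periodic displacements $u_\tau:\Gamma_s\to\mathbb R^2$, smooth in $\tau\in[0,1]$, with $u_0=0$ and $|u_\tau|\le r_0$, such that:*

(a) *$\sum_{\gamma\in\Gamma_s^K}u_\tau(\gamma)=0$, and $\sum_{\gamma\in\Gamma_s^K}e(\xi\cdot(\gamma+u_\tau(\gamma)))=0$ for all nonzero $\xi\in K^{-1}\mathbb Z^2\cap\beta'\mathcal E_\theta$;*

(b) *$\sup|g|\le A_0\sup_{\gamma\in\Gamma_s}|g(\gamma+u_1(\gamma))|$ for every bounded $g$ with spectrum in $\beta'\mathcal E_\theta$.*

*Proof.* Use (T) with $\mathcal E=\frac{1+\beta'}2\mathcal E_\theta$. Take $K$ so large that also $\beta'\mathcal E_\theta+[-1/K,1/K]^2\subset\mathcal E$. Embed $\mathbb R^2/K\mathbb Z^2$ in $Z$ by $y\mapsto(e(y_1/K),e(y_2/K))$. Then $\Gamma_s^K$ is a point of $V$, because $\mathcal E$ contains no nonzero integer vector.

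Since $\mathcal E$ is symmetric, the design equations are $M$ real equations for real configurations. By Lemma 4.2 their differential at $\Gamma_s^K$ is surjective. The nearby real solutions thus form a manifold of dimension $4K^2-M$. The compact torus is totally real, so it meets $V_0$ in a set of smaller dimension. Hence an arbitrarily short smooth path of real solutions leads from $\Gamma_s^K$ to a configuration of full rank. Translating each configuration to have mean displacement zero preserves the equations and the rank. This gives (a).

For (b), choose a Schwartz function $\phi$ with spectrum in $[-1/K,1/K]^2$ that equals $1$ at $0$ and vanishes on $K\mathbb Z^2\setminus\{0\}$. For fixed $y_0$, put
$$g_0(y)=\sum_{\nu\in\mathbb Z^2}g(y+K\nu)\,\phi(y+K\nu-y_0).$$
This function is periodic, has spectrum in $\mathcal E$, and satisfies $g_0(y_0)=g(y_0)$. Its values at the displaced points are bounded by a fixed multiple of the supremum of $|g|$ over those points. Full rank and equivalence of norms in finite dimension give (b). ∎

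### 4.3 Transplanting the patterns to the sphere

We start from the initial nodes $x_1,\dots,x_N$ of [23], defined for all large $N$. Put
$$\|P\|_*=\int|\nabla P|\,d\sigma,\qquad\mathcal M_P(z)=\max_x\frac{|\nabla P(x)|}{(1+\sqrt N\operatorname{dist}(x,z))^4}.$$
By [23, Lemma 3.1 with $c=1$, and Lemma 4.2], the nodes are $1/(30\sqrt N)$-separated, and there are absolute constants $c_0,C_0>0$ such that, for $\deg P\le\sqrt N$ and $0<r\le1$,
$$\Big|\frac1N\sum_iP(x_i)-\int P\,d\sigma\Big|\le C_0N^{-25/48}\|P\|_*,\qquad\frac1N\sum_i\mathcal M_P(x_i)\le C_0\|P\|_*, \tag{8}$$
$$\frac1N\sum_i|\nabla P(x_i)|\ge c_0\|P\|_*,\qquad\frac1N\sum_i\sup_{\operatorname{dist}(x,x_i)\le r/\sqrt N}|\nabla P(x)-\nabla P(x_i)|\le C_0r\|P\|_*. \tag{9}$$

We also need their geometry [23, Section 3.1 and Remark 4.2]. The sphere is divided into blocks. Each block has $\asymp N^{1/6}$ rows of height $\asymp N^{-1/2}$, and each row has $\asymp N^{1/6}$ nodes. Apart from at most one row, a block consists of at most two rectangles of identical rows, which we call *panels*.

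The nodes of a panel are the points $G(\nu)$ and $G(\nu+s)$, with $\nu$ ranging over a rectangle in $\mathbb Z^2$. Here $G$ is an affine map followed by one of finitely many fixed smooth charts. Up to a uniform $o(1)$, the vectors $\sqrt N\partial_1G$ and $\sqrt N\partial_2G$ have length $\sqrt{8\pi/\sin\theta}$ and angle $\theta$. The parameters $\theta,s$ of the panel satisfy (6). In particular, the singular values of $\sqrt N\,DG$ lie in $[3,7]$ for large $N$.

**Lemma 4.4.** *Let $N\to\infty$, and let $G_N$ be panel maps with angles tending to $\theta$. Take the origin of each coordinate system within bounded distance of the panel. Suppose that $\deg P_N\le\beta\sqrt N$ and*
$$|P_N(x)|\le C\big(1+\sqrt N\operatorname{dist}(x,G_N(0))\big)^5.$$
*Then a subsequence of $P_N\circ G_N$ converges locally in $C^1$ to a function of polynomial growth with spectrum in $\beta\mathcal E_\theta$.*

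*Proof.* Multiply distances by $\sqrt N$. On each great circle, $P_N$ is then entire of exponential type at most $\beta$. For circles passing within a given distance of $G_N(0)$, the Phragmén–Lindelöf principle bounds it by $C'(1+|\zeta|)^5e^{\beta|\operatorname{Im}\zeta|}$. So gradients and Hessians are locally bounded, and a subsequence converges locally in $C^1$ in normal coordinates.

The limit has polynomial growth and type at most $\beta$ on every line. By the Paley–Wiener–Schwartz theorem, its wave vectors $k$ satisfy $|k\cdot\omega|\le\beta$ for every unit vector $\omega$. In panel coordinates, the disc $|k|\le\beta$ becomes $\beta\mathcal E_\theta$. ∎

Fix $0<\beta<\beta_1<\beta_2<\beta_3<1$, and define $r_0$ by $8r_0=\min\{1/120,\,c_0/(4C_0)\}$. By compactness, there are finitely many ellipses $\mathcal E=\mathcal E_{\theta_0}$ such that every $\theta$ in (6) satisfies $\beta_1\mathcal E_\theta\subset\beta_2\mathcal E$ for one of them. Apply Lemma 4.3 with $\beta'=\beta_3$ to each of these ellipses and each $s$. In this way every panel receives an ellipse $\mathcal E$ and a pattern $u_\tau$ from a finite list independent of $N$. Let $A_0$ serve for the whole list.

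Let $L\ge1$ and $R>2L$ be integers. A *tile* is a translate, by a vector of $KR\mathbb Z^2$, of the union of the *cells* $\Gamma_s^K+K\nu$, $\nu\in\{0,\dots,R-1\}^2$. Give the cell $\nu$ the parameter
$$\tau(\nu)=L^{-1}\min\{L,\ \nu_1,\ \nu_2,\ R-1-\nu_1,\ R-1-\nu_2\}.$$
In each tile contained in a panel, move the node $G(\gamma)$ of cell $\nu$ to $G(\gamma+u_{\tau(\nu)}(\gamma))$. Leave all other nodes fixed, and call the result $x_1',\dots,x_N'$.

**Lemma 4.5.** *There is $C_1$, independent of $L$ and $R$, such that for $N$ large in terms of $L,R$, every mean-zero $P$ of degree at most $\beta_1\sqrt N$ satisfies*
$$\Big|\frac1N\sum_iP(x_i')\Big|\le\frac{C_1}{L\sqrt N}\|P\|_*.$$

*Proof.* We first work in the plane. By Lemma 4.3(a), the function
$$m_\tau(\xi)=\sum_{\gamma\in\Gamma_s^K}\big[e(\xi\cdot(\gamma+u_\tau(\gamma)))-e(\xi\cdot\gamma)\big]$$
vanishes on $K^{-1}\mathbb Z^2\cap\beta_3\mathcal E$, and to second order at $0$. The functions $e(K\xi_j)-1$, $j=1,2$, have common zero set $K^{-1}\mathbb Z^2$ and generate the ideal of smooth functions vanishing at any one of its points. Taylor's formula and a partition of unity therefore give, near $\beta_2\mathcal E$,
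$$m_\tau(\xi)=\sum_{j,l=1}^2\big(e(K\xi_j)-1\big)\,2\pi i\xi_l\int h_{jl}(\tau,y)\,e(\xi\cdot y)\,dy.$$
Here the $h_{jl}$ are Schwartz functions of $y$ depending smoothly on $\tau$. As $m_0=0$, we may arrange that $h_{jl}(0,\cdot)=0$.

Let $g$ have polynomial growth and spectrum in $\beta_2\mathcal E$. Moving cell $\nu$ changes the sum of $g$ by
$$\sum_{j,l}\int h_{jl}(\tau(\nu),y)\big[\partial_lg(y+K\nu+Ke_j)-\partial_lg(y+K\nu)\big]\,dy.$$
Neighbouring values of $\tau$ differ by at most $1/L$, and $\tau$ vanishes on the boundary cells. Summation by parts in $\nu$ bounds the total change over one tile by
$$\frac CL\sum_{\nu\in\{0,\dots,R-1\}^2}\ \sup_y\frac{|\nabla g(y+K\nu)|}{(1+|y|)^4}, \tag{10}$$
with $C$ independent of $L$ and $R$.

We claim that for large $N$, every tile $\mathcal T$ used on the sphere satisfies
$$\Big|\sum_{i\in\mathcal T}\big(P(x_i')-P(x_i)\big)\Big|\le\frac{2\cdot7^5C}{L\sqrt N}\sum_{i\in\mathcal T}\mathcal M_P(x_i) \tag{11}$$
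whenever $\deg P\le\beta_1\sqrt N$. Otherwise take counterexamples with $N\to\infty$ and a common pattern, with the origin at the corner of the tile. Normalize them so that $P(G(0))=0$ and $N^{-1/2}\sum_{\mathcal T}\mathcal M_P(x_i)=1$. Lemma 4.4 gives a limit $g$ with spectrum in $\beta_2\mathcal E$. Since $\sqrt N\|DG\|\le7$, the sum in (10) is at most $7^5$. The left side of (11) then has a limit of at most $7^5C/L$, a contradiction.

Sum (11) over the tiles and apply (8), noting that $N^{-1/48}\le1/L$ for large $N$. ∎

We now fix the parameters. Choose $L$ so that
$$\eta:=\frac{3C_1}{c_0L}\le\min\Big\{r_0,\frac1{18A_0}\Big\}.$$
Choose $\delta>0$ with $\beta_2\mathcal E+[-2\delta,2\delta]^2\subset\beta_3\mathcal E$, and then $R>2L$ with $2KL/R\le\delta$, for every pattern in the list.

**Lemma 4.6.** *For large $N$, there is a $\lfloor\beta_1\sqrt N\rfloor$-design $x_1'',\dots,x_N''$ with $\operatorname{dist}(x_i'',x_i')\le\eta/\sqrt N$. It is $1/(60\sqrt N)$-separated.*

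*Proof.* As in [5], for mean-zero $P$ of degree at most $\beta_1\sqrt N$ with $\|P\|_*\le1$, move each $x_i'$ for time $\eta/\sqrt N$ along the field $\nabla P/\max\{c_0/4,|\nabla P|\}$. The endpoints depend continuously on $P$. The moving points $y_i$ stay within $8r_0/\sqrt N$ of the $x_i$, which gives the separation.

If $\|P\|_*=1$, then by (9) the mean of $P(y_i)$ increases at a rate of at least
$$\frac1N\sum_i|\nabla P(y_i)|-\frac{c_0}4\ge c_0-8C_0r_0-\frac{c_0}4\ge\frac{c_0}2.$$
The gain $c_0\eta/(2\sqrt N)$ exceeds the error in Lemma 4.5. Thus (5) holds, and Lemma 4.1 applies. ∎

**Lemma 4.7.** *There is $C_2$ such that $\|f\|_\infty\le C_2\max_i|f(x_i'')|$ for all large $N$ and all $f$ of degree at most $\beta_1\sqrt N$.*

*Proof.* We use Beurling's method of weak limits [3]. Suppose that along some sequence $N\to\infty$ we have $\|f_N\|_\infty=|f_N(z_N)|=1$ and $\max_i|f_N(x_i'')|\to0$.

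Along a subsequence, $z_N$ is within $O(N^{-1/2})$ of a panel whose numbers of rows and columns both tend to infinity. Indeed, if one panel of its block has boundedly many rows, the other covers all but boundedly many rows of the block. Translate the panel coordinates by a vector of $KR\mathbb Z^2$ so that $z_N$ has bounded coordinates. Along a further subsequence, the pattern is fixed, and there is a quadrant of tiles each of which eventually lies in the panel.

Lemma 4.4 gives a limit $g\not\equiv0$ with $|g|\le1$ and spectrum in $\beta_2\mathcal E$. For each $\gamma$ in a cell of the quadrant with $\tau=1$, the function $g$ has a zero within $\eta$ of $\gamma+u_1(\gamma)$. In the periodic set $\{\gamma+u_1(\gamma):\gamma\in\Gamma_s\}$, replace these points by those zeros, and call the result $\Sigma$. For bounded $h$ with spectrum in $\beta_3\mathcal E$, Bernstein's inequality bounds all directional derivatives by $9\sup|h|$. Lemma 4.3(b) and the choice of $\eta$ then give
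$$\sup|h|\le2A_0\sup_\Sigma|h|. \tag{12}$$

The points of $\Sigma$ in cells with $\tau<1$ lie, modulo $KR$, on at most $4K^2L$ vertical lines and as many horizontal ones. Multiply $g$ by one factor $\sin(\pi(y_j-c)/(KR))$ for each such line $y_j=c$. The product $g_1\not\equiv0$ satisfies $|g_1|\le1$ and has spectrum in $\beta_2\mathcal E+[-\delta,\delta]^2$. It vanishes on $\Sigma\cap U$ for some quadrant $U$.

Let $y^0\in U$ have large $\ell^\infty$-distance $r$ from the complement of $U$, and let $m=\lfloor\pi\delta r\rfloor$. With $\operatorname{sinc}x=(\sin x)/x$, put
$$w(y)=\prod_{j=1}^2\operatorname{sinc}^m\big(2\pi\delta(y_j-y_j^0)/m\big).$$
This function has spectrum in $[-\delta,\delta]^2$, equals $1$ at $y^0$, and has modulus at most $2^{-m}$ outside $U$. Applying (12) to $g_1w$ gives $|g_1(y^0)|\le2A_02^{-m}$.

Hence $g_1$ decays exponentially at one end of every line parallel to the bisector of $U$. But a nonzero entire function $h$ of exponential type that is bounded on $\mathbb R$ satisfies $\int\log|h(x)|\,(1+x^2)^{-1}dx>-\infty$ [17]. So $g_1$ vanishes on all these lines, a contradiction. ∎

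**Theorem 4.2.** *For every $\varepsilon>0$ there are $\kappa$ and $t_0$ with the following property. For all $t\ge t_0$ and $N\ge(1+\varepsilon)t^2$, there is a $1/(60\sqrt N)$-separated spherical $t$-design on $\mathbb S^2$ with exactly $N$ points that satisfies (2). In particular, its basis matrix has condition number at most $\kappa$.*

*Proof.* Carry out the construction with $\beta=(1+\varepsilon)^{-1/2}$. Then $t\le\beta\sqrt N$, so the points of Lemma 4.6 form a $t$-design. The upper bound in (2) is the Plancherel–Pólya inequality [18]: it holds with an absolute constant for $1/(60\sqrt N)$-separated points and degree at most $\sqrt N$.

For the lower bound we use the spare degrees, as in [19]. Let $m=\lfloor(\beta_1-\beta)\sqrt N\rfloor$, and let $k_m$ be the reproducing kernel of $\mathbb P_m$ divided by $(m+1)^2$. Then $k_m(z,z)=1$ and $\int k_m(x,z)^2\,d\sigma(z)=(m+1)^{-2}$. For $f\in\mathbb P_t$, Lemma 4.7 applied to $f\,k_m(\cdot,z)$ gives
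$$f(z)^2\le C_2^2\sum_if(x_i'')^2\,k_m(x_i'',z)^2.$$
Integrating in $z$, we obtain
$$\int f^2\,d\sigma\le\frac{C_2^2}{(\beta_1-\beta)^2}\cdot\frac1N\sum_if(x_i'')^2,$$
which is the lower bound in (2). ∎

**Remark 4.** Theorem 4.1 covers the finitely many degrees $t<t_0$. After enlarging $\kappa$, every $t\ge1$ therefore admits a $t$-design with at most $(1+\varepsilon)(t+1)^2$ points satisfying (2). No set with fewer than $(t+1)^2$ points satisfies (2).

## 5 Concluding remarks

On $\mathbb S^2$, exact equal-weight integration can be added to polynomial interpolation with no extra points, and to uniformly stable least squares with arbitrarily little oversampling. Both facts come from the irreducibility of design varieties, which transfers the rank of one complex configuration to real designs.

Several questions are left open. Our proof gives no explicit value of $\kappa(\varepsilon)$. At exactly $N=(t+1)^2$, it gives neither a bound on the condition number nor the proximity to systems of maximal determinant conjectured in [8]. For $d\ge3$, Lemma 4.1 reduces the existence of fundamental designs to constructing a map that satisfies (5) with $N=D_t$.
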